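# THE LOOKAHEAD DEPTH REQUIRED FOR CONSISTENCY OF SEQUENTIAL BAYESIAN SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayesian information collection for a linear optimization problem whose unknown objective coefficients are measured one at a time with normal noise. Under a normal prior, looking one measurement ahead is known to be consistent. We determine exactly how far a policy must look ahead to be consistent under every prior with a positive density and a finite mean. The answer is an integer $b^*$ that depends only on the feasible set. At depth $b^*$ or more, batch and rolling-horizon policies measure every coefficient infinitely often. At any smaller depth they are inconsistent under some log-concave prior, however ties are broken, and we characterize the sets of coefficients that they can abandon. The depth is 1 for ranking and selection and for all connected matroids, 2 for disconnected matroids, 3 for assignment and traveling salesman problems regardless of size, and $n-2$ for maximum cut in the complete graph on $n$ vertices.

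**Key words.** sequential design, knowledge gradient, value of information, rolling horizon, matroids

**AMS subject classifications.** 62L05, 62F15, 62F07, 90C27

## 1. Introduction

We consider sequential Bayesian information collection for linear optimization. An experimenter must eventually choose a point in a finite feasible set, such as an alternative, a route, or an assignment. The objective coefficients are unknown, and she may first measure them one at a time with noise. Her sampling policy is *consistent* if the expected loss of her final choice tends to zero as the number of measurements grows.

Optimal policies are rarely computable, so one usually plans only a fixed number $b$ of measurements ahead. The case $b=1$ is the knowledge-gradient (KG) policy [7, 10]. Such policies do no forced exploration and may stop measuring some coefficients altogether.

Frazier and Powell [6] gave a general sufficient condition for consistency. It rests on their Assumption 1: when no single measurement type has value, all types together have none. They note that this can always be arranged by treating blocks of measurements as new types, but they do not determine how large the blocks must be. This suggests our question. *For a given decision problem, how many measurements must a policy evaluate jointly in order to be consistent whatever the prior?*

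One is not always enough. Suppose we must choose between a three-link route with reward $\theta_1+\theta_2+\theta_3$ and a direct link with reward $\theta_4$. Let $S,\zeta_1,\zeta_2$ be independent standard normals. According to a fair coin, let $(\theta_1,\theta_2,\theta_3)$ be
$$(S+\zeta_1,\ -\zeta_1-2\zeta_2,\ 2\zeta_2)$$
or the same vector reversed. Let $\theta_4\sim N(2,1)$ independently. This prior is a mixture of two nondegenerate normals. The long route has reward $S$, and
$$\mathbb E[S\mid\theta_2]=0,\qquad \mathbb E[S\mid\theta_1=s]=\mathbb E[S\mid\theta_3=s]=\frac{s}{2+\sqrt2\,e^{s^2/8}}<1 .$$
While the posterior mean of $\theta_4$ exceeds 1, a first measurement on the long route therefore has no value, and KG measures link 4. That mean is a Brownian motion started at 2 and sampled at times in $[0,1)$. So with probability greater than $2/3$, KG never examines the long route, although it may be the better one.

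We show that the required depth is an integer $b^*$ computed from the tangent cones of the feasible set. With $d$ unknown coefficients, it takes the following values.

| Implementation decision | $b^*$ |
|---|---|
| Best alternative, best $m$ of $d$, or spanning tree of a 2-connected graph | 1 |
| Best alternative in each of several groups | 2 |
| Assignment ($n\ge2$) or traveling salesman tour ($n\ge4$) | 3 |
| Cut in the complete graph on $n\ge3$ vertices | $n-2$ |
| One of two disjoint routes | $d-1$ |

Most previous consistency results for KG assume a normal prior. These cover ranking and selection [6, 7, 8], paths in graphs [16], linear programs [17], and Gaussian processes [1]. The closest is that of Ryzhov and Powell [17], who prove consistency at depth one for linear programs under a multivariate normal prior. Other results treat finitely supported priors [12] and binary feedback [18]. We know of no earlier necessary and sufficient condition on the depth. Our proof of sufficiency follows [1, 6] in passing to the limiting posterior. The new ingredients are the invariant $b^*$, a lemma that rules out indefinite postponement by a rolling-horizon policy, and the matching construction of inconsistency.

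Myopic rules are known to stall when observations are binary, because one observation moves the posterior mean only slightly [9, 11]. The obstruction here is different, since it persists when a coefficient can be observed exactly. It is a form of complementarity between signals [2]. Liang and Mu [15] characterize the learning traps that complementarity creates under normal priors. In their traps learning is inefficiently slow, while in ours it is incomplete. An exchange parameter of the feasible set, different from $b^*$, appears in sample complexity bounds for combinatorial pure exploration [3].

Sections 2 and 3 describe the problem and give preliminary results. Section 4 states the main theorem, section 5 computes $b^*$ for the problems above, and section 6 concludes. The appendix contains the remaining proofs.

## 2. Problem description

We use the normal sampling model of [6, section 5], with a general prior and a general linear decision problem. Throughout, $|\cdot|$ denotes Euclidean norm or cardinality, and $z_U$ is the restriction of a vector $z$ to the coordinates in $U$.

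### 2.1. Sampling model

The measurement types are $\mathcal X=\{1,\dots,d\}$, where $d\ge2$, and the truth is a random vector $\theta\in\mathbb R^d$ with prior $Q_0$. At time $t$ a policy chooses $X_t\in\mathcal X$, using past data and possibly independent randomization. It observes
$$Y_t=\theta_{X_t}+\lambda_{X_t}^{-1/2}\varepsilon_t ,$$
where the precisions $\lambda_x>0$ are known and the $\varepsilon_t$ are independent standard normals. We write $\bar\lambda=\max_x\lambda_x$ and let $\varphi_x$ be the $N(0,1/\lambda_x)$ density. The first $t$ measurements and observations generate $\mathcal F_t$, and $Q_t$ is the law of $\theta$ given $\mathcal F_t$, for $t\le\infty$.

A *belief* is a probability measure on $\mathbb R^d$ with a finite mean. It is *admissible* if it has a strictly positive Lebesgue density. For a belief $Q$, a measurement of type $x$ has predictive density and posterior
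$$p_{Q,x}(y)=\int\varphi_x(y-\vartheta_x)\,Q(d\vartheta),\qquad Q^{x,y}(d\vartheta)=\frac{\varphi_x(y-\vartheta_x)\,Q(d\vartheta)}{p_{Q,x}(y)} .$$

### 2.2. Loss function and consistency

The implementation decisions form a finite set $\mathcal I\subset\mathbb R^d$. Decision $v$ has reward and loss
$$r(\theta;v)=v^\top\theta+c_v,\qquad R(\theta;v)=\max_{w\in\mathcal I}r(\theta;w)-r(\theta;v),$$
where the constants $c_v$ are known. We assume that every coordinate takes at least two values on $\mathcal I$, so that every coefficient matters.

The *risk* at time $t$ is $\mathbb E\big[\min_v\mathbb E[R(\theta;v)\mid\mathcal F_t]\big]$. As in [6], a policy is *consistent* if its risk tends to zero.

### 2.3. Lookahead policies

Let $V_0(Q)=\max_v\int r(\cdot\,;v)\,dQ$, and call a maximizer *optimal under $Q$*. A *plan* of length $j$ is a rule for making $j$ measurements adaptively, and a *batch* is a nonadaptive plan. The *gain* of a plan under $Q$ is $\mathbb E V_0(Q')-V_0(Q)$, where $Q'$ is the resulting posterior. Gains are nonnegative and do not decrease when measurements are appended. The best value attainable with $j$ measurements is given by
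$$V_j(Q;x)=\int V_{j-1}(Q^{x,y})\,p_{Q,x}(y)\,dy,\qquad V_j(Q)=\max_xV_j(Q;x).\tag{1}$$

A *depth-$b$ policy* begins with an initial stage of $n_0\ge0$ measurements, chosen by any rule. It then follows one of these two rules.

- **Batch rule.** Carry out a batch of length $b$ with the largest gain, and repeat.
- **Rolling-horizon rule.** At each time choose $X_{t+1}\in\arg\max_xV_b(Q_t;x)$.

Ties may be broken in any way, including at random. For $b=1$ both rules are KG.

## 3. Preliminary results

### 3.1. The limiting posterior

For beliefs, $Q_n\to Q$ means weak convergence together with convergence of $\int|\vartheta|\,dQ_n$ to $\int|\vartheta|\,dQ$. This is convergence in the Wasserstein distance of order one.

Let $U_\infty$ be the random set of types measured only finitely often. It is always a proper subset of $\mathcal X$. For $U\subseteq\mathcal X$, let $\mathcal Q_U$ be the set of beliefs under which the coordinates outside $U$ are constant and $\theta_U$ has support $\mathbb R^U$. For nonempty proper $U$, these classes play the role of the sticking sets in [6].

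**Lemma 1.** *Under an admissible prior and any policy, almost surely $Q_t\to Q_\infty$ and $Q_\infty\in\mathcal Q_{U_\infty}$. The policy is consistent iff $U_\infty=\emptyset$ almost surely.*

### 3.2. The value of information

**Lemma 2.** *Each $V_j(Q;x)$, each $V_j(Q)$, and the gain of each batch are continuous in $Q$.*

For a batch $(x_1,\dots,x_j)$, put $f_v(y)=\int r(\vartheta;v)\prod_k\varphi_{x_k}(y_k-\vartheta_{x_k})\,Q(d\vartheta)$. If $v$ is optimal under $Q$, the gain is the integral of the continuous nonnegative function $\max_wf_w-f_v$. Hence
$$\text{the batch has zero gain}\iff v\text{ remains optimal after every outcome }y.\tag{2}$$

A rolling-horizon policy might forever intend to make a useful measurement later in its plan, while making a useless one now. The next lemma excludes this: once the best gain is positive, each additional measurement strictly increases it.

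**Lemma 3.** *For any belief $Q$ and $j\ge1$, if $V_j(Q)=V_{j-1}(Q)$, then $V_j(Q)=V_0(Q)$.*

**Lemma 4.** *Under an admissible prior and a depth-$b$ policy, almost surely every batch of length at most $b$ has zero gain under $Q_\infty$.*

## 4. A necessary and sufficient condition for consistency

For $v\in\mathcal I$, let $\mathcal T_v$ be the cone of nonnegative combinations of the vectors $w-v$, $w\in\mathcal I$. For nonempty $U\subseteq\mathcal X$, define
$$\kappa(v,U)=\min\{|\operatorname{supp}(z)\cap U| : z\in\mathcal T_v,\ z_U\ne0\},\qquad \kappa(U)=\max_{v\in\mathcal I}\kappa(v,U),$$
and let
$$b^*=\max_{\emptyset\ne U\subsetneq\mathcal X}\kappa(U).$$
Think of $U$ as the coefficients that are still unknown and of $v$ as the current decision. Then $\kappa(v,U)$ is the least positive number of unknown coefficients involved in a feasible direction from $v$. We have $1\le b^*\le d-1$, and $b^*$ depends neither on the $c_v$ nor on the $\lambda_x$.

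The maximum defining $\kappa(U)$ is attained at an extreme point of $\operatorname{conv}\mathcal I$. To see this, write $v$ as a convex combination of extreme points, and let $w_0$ have positive weight. Then $v-w_0\in\mathcal T_v$, so $\mathcal T_{w_0}\subseteq\mathcal T_v$ and $\kappa(w_0,U)\ge\kappa(v,U)$.

Two lemmas explain the definition. The first says that $\kappa(v,U)$ measurements can always overturn $v$.

**Lemma 5.** *If $U\neq\emptyset$, $Q\in\mathcal Q_U$, and $v$ is optimal under $Q$, then some batch of length $\kappa(v,U)$ has positive gain.*

The second constructs a density under which fewer coordinates, even if observed exactly, supply only bounded evidence against $v$. For $\xi\in\mathbb R^U$ and $L>0$, let
$$h(\xi)=\max_{w\in\mathcal I}(w-v)_U^\top\xi,\qquad \omega(\xi)=1+|\xi|+Lh(\xi),\qquad q_L(\xi)\propto e^{-\omega(\xi)^3}.\tag{3}$$
The function $h$ is nonnegative and convex, so $q_L$ is a positive log-concave density.

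**Lemma 6.** *Suppose $\kappa(v,U)>b$. There is a constant $H$ with the following property. Let $G\ge0$, let $L\ge H+GH+d$, and let $\ell\ge0$ be a smooth function with $|\nabla\ell(\xi)|\le G(1+|\xi|)$. If $\xi$ has density proportional to $q_Le^{-\ell}$, then*
$$\mathbb E[h(\xi)\mid\xi_C]\le1\qquad\text{for every }C\subseteq U\text{ with }|C|\le b .$$

We now state the main result, which identifies the sets of measurement types that a depth-$b$ policy can abandon.

**Theorem 1.** *Let $b\ge1$.*

*(a) Under any admissible prior and any depth-$b$ policy, almost surely either $U_\infty=\emptyset$ or $\kappa(U_\infty)>b$.*

*(b) Conversely, let $\emptyset\ne U\subsetneq\mathcal X$ satisfy $\kappa(U)>b$, and fix $n_0\ge0$, $K\ge1$, and $\epsilon\in(0,1)$. There is an admissible log-concave density $p^*$ with the following property. Under any prior density $p$ with $p^*/K\le p\le Kp^*$, every depth-$b$ policy with an initial stage of length $n_0$ satisfies*
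$$\mathbb P\{U_\infty=U\text{ and }X_t\notin U\text{ for all }t>n_0\}\ge1-\epsilon .$$
*If $n_0=0$, we may also arrange that under $p^*$ the risk never falls below $1-\epsilon$ times its initial value.*

**Corollary 1.** *If $b\ge b^*$, every depth-$b$ policy is consistent under every admissible prior. If $b<b^*$, then for each $n_0$ there is an admissible log-concave prior under which no depth-$b$ policy with an initial stage of length $n_0$ is consistent.*

*Proof.* Combine Theorem 1 and Lemma 1. ∎

Thus adaptivity within the lookahead does not reduce the required depth. The factor $K$ shows that the failure survives bounded perturbations of the log density.

Part (b) needs more than Lemma 6. When $b\ge2$, a plan that mixes types inside and outside $U$ can have positive gain, so the policy might sample $U$ incidentally. The proof shows that every such plan is worse, on an exponential scale, than repeating one measurement outside $U$.

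We can also settle the block size left unspecified in [6]. Let $g(Q;C)$ be the gain from observing $\theta_C$ exactly.

**Corollary 2.** *Let $U\ne\emptyset$. Then $\max_{|C|\le b}g(Q;C)>0$ for every $Q\in\mathcal Q_U$ iff $b\ge\kappa(U)$.*

*Proof.* Sufficiency follows from Lemma 5, since exact observation is worth at least as much as noisy observation. If $b<\kappa(U)$, take an extreme $v$ with $\kappa(v,U)>b$, and choose $\mu$ with $r(\mu;v)\ge r(\mu;w)+1$ for all $w\ne v$. Let $\theta$ equal $\mu$ outside $U$, and let $\theta_U-\mu_U$ have density $q_{H+d}$. By Lemma 6 with $\ell=0$, $v$ remains optimal given any $b$ coordinates. ∎

**Checking the condition.** Fix $v\in\mathcal I$ and $a\in\mathcal X$, and start with $A=\{a\}$. Whenever some $z\in\mathcal T_v$ has between 1 and $b$ nonzero coordinates outside $A$, add them to $A$. Then $b\ge b^*$ iff this process reaches $\mathcal X$ for every $v$ and $a$. Indeed, if it stops early, then $\kappa(v,\mathcal X\setminus A)>b$. Conversely, if $\kappa(v,U)>b$ and $a\notin U$, it never enters $U$.

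For fixed $b$ and explicitly listed $\mathcal I$, this test requires polynomially many linear programs. For $b=1$ it is analogous to iterative erasure decoding, with the abandoned sets corresponding to stopping sets [4].

## 5. Application to combinatorial selection

Suppose that $\mathcal I\subseteq\{0,1\}^d$, and identify decisions with subsets $B\subseteq\mathcal X$. Call the sets $B\triangle B'$, for $B'\in\mathcal I\setminus\{B\}$, the *moves* from $B$. In each coordinate, the nonzero entries of the vectors $w-v$ all have the same sign. Nonnegative combinations therefore involve no cancellation, and
$$\kappa(B,U)=\min\{|D\cap U| : D\text{ is a move from }B,\ D\cap U\ne\emptyset\}.\tag{4}$$
For two disjoint routes the only move is $\mathcal X$, so $\kappa(U)=|U|$ and $b^*=d-1$.

### 5.1. Ranking and selection and matroids

**Theorem 2.** *Let $\mathcal I$ be the set of bases of a matroid without loops or coloops. Then $b^*=1$ if the matroid is connected, and $b^*=2$ otherwise.*

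*Proof.* The two-element moves from a basis $B$ form a graph on $\mathcal X$, whose components are the connected components of the matroid [14]. If the matroid is connected, every nonempty proper $U$ contains exactly one endpoint of some edge, so $\kappa(B,U)=1$.

In general the graph has no isolated vertex, so $b^*\le2$. If $U$ is a component of a disconnected matroid, all bases meet $U$ in equally many elements. Every move then meets $U$ in an even number of elements, and $\kappa(U)=2$. ∎

Choosing one alternative, choosing $m$ of $d$ with $0<m<d$, and choosing a spanning tree of a 2-connected graph all give connected matroids. For these problems KG is consistent under every admissible prior. Choosing one alternative in each of two or more groups gives a disconnected matroid, and depth two is necessary and sufficient.

### 5.2. Assignments and tours

**Theorem 3.** *For perfect matchings of $K_{n,n}$ with $n\ge2$, and for Hamiltonian cycles of $K_n$ with $n\ge4$, we have $b^*=3$.*

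*Proof.* In both problems every move has at least four elements. Taking $U$ to omit a single element gives $b^*\ge3$. For the reverse inequality it suffices that the four-element moves from each $B$ form a connected hypergraph on $\mathcal X$. Some such move then meets both $U$ and its complement, and (4) gives $\kappa(B,U)\le3$.

For matchings, relabel so that $B$ is the identity. The moves $\{(i,i),(j,j),(i,j),(j,i)\}$ cover $\mathcal X$ and connect all diagonal elements.

For tours, let $B$ consist of the edges $e_i=\{i,i+1\}$, with indices modulo $n$. For each chord $\{i,j\}$ there is a move $\{e_i,e_j,\{i,j\},\{i+1,j+1\}\}$. These moves cover $\mathcal X$. The moves for $(i,i+2)$ and $(i+1,i+3)$ share a chord, which connects $e_i$ to $e_{i+1}$. ∎

### 5.3. Cuts

**Theorem 4.** *Let $\mathcal I$ consist of all edge cuts, including the empty cut, of a simple graph with edge set $\mathcal X$. Then $b^*$ is the largest edge connectivity of a subgraph that omits at least one edge. In particular, $b^*=n-2$ for $K_n$ with $n\ge3$, and $b^*\le5$ for planar graphs.*

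*Proof.* Cuts form a group under symmetric difference, so the moves from any $B$ are the nonempty cuts. By (4), $\kappa(U)$ is the least edge connectivity among the components formed by the edges in $U$. Maximizing over $U$ gives the first claim.

The graph $K_n$ minus an edge has edge connectivity $n-2$, and each of its subgraphs has a vertex of degree at most $n-2$. Every simple planar graph has a vertex of degree at most 5. ∎

## 6. Conclusion

We have found the exact lookahead depth that guarantees consistency under all admissible priors, and the sets of measurements that a shallower policy can abandon. The consistency of KG in ranking and selection follows from the structure of that decision problem. In assignment and routing it depends on the prior, and a mixture of two normals can already destroy it. For assignment, looking three measurements ahead restores it at every problem size. Our arguments use normal noise, coordinate measurements, and a positive prior density, and they do not give rates of convergence.

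## Appendix

**Proof of Lemma 1.** Apply martingale convergence to $|\theta|$ and to a countable convergence-determining class of bounded continuous functions. This gives $Q_t\to Q_\infty$ almost surely.

Fix $U$, let $A=\mathcal X\setminus U$, and let $\Omega_U=\{U_\infty=U\}\in\mathcal F_\infty$. On $\Omega_U$, the sample mean of each $a\in A$ converges to $\theta_a$. Hence $\theta_A$ is constant under $Q_\infty$ on this event.

If $p$ is the prior density, the density of $\theta_U$ given $\mathcal F_t\vee\sigma(\theta_A)$ is proportional to
$$\xi\mapsto p(\theta_A,\xi)\prod_{s\le t:\,X_s\in U}\varphi_{X_s}(Y_s-\xi_{X_s}).$$
This is strictly positive, and on $\Omega_U$ it is eventually constant in $t$. By martingale convergence, for each nonempty open rational box $O\subset\mathbb R^U$,
$$\mathbb P\{\theta_U\in O\mid\mathcal F_\infty\vee\sigma(\theta_A)\}>0\quad\text{almost surely on }\Omega_U .$$
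Conditioning on $\mathcal F_\infty$ preserves this positivity. Thus $Q_\infty\in\mathcal Q_U$ almost surely on $\Omega_U$.

Posterior expected losses converge in $L^1$, so the risk tends to $\mathbb E\min_v\int R(\cdot\,;v)\,dQ_\infty$. The minimum is zero when $U_\infty=\emptyset$. Otherwise, for each $v$ some $w$ differs from $v$ on $U_\infty$, and full support makes the minimum positive. ∎

**Proof of Lemma 2.** Consider a plan of length $j$ together with a rule for the final decision, and let $u(\vartheta)$ be its expected reward when $\theta=\vartheta$. The laws of the data under $\vartheta$ and $\vartheta'$ have relative entropy at most $j\bar\lambda|\vartheta-\vartheta'|^2/2$. By Pinsker's inequality,
$$|u(\vartheta)-u(\vartheta')|\le c|\vartheta-\vartheta'|+c(1+|\vartheta|)\min(1,|\vartheta-\vartheta'|),$$
where $c$ does not depend on the plan or the decision rule.

If $Q_n\to Q$, choose couplings of $\theta\sim Q$ and $\theta_n\sim Q_n$ with $\mathbb E|\theta-\theta_n|\to0$. Since $\theta$ is integrable, the bound shows that $\int u\,dQ_n\to\int u\,dQ$ uniformly over all such $u$. Each quantity in the lemma is a supremum of such integrals over a family not depending on $Q$, or a difference of two such suprema. ∎

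**Proof of Lemma 3.** We use induction on $j$, the case $j=1$ being trivial. Let $j\ge2$, suppose $V_j(Q)=V_{j-1}(Q)$, and choose $x$ attaining $V_{j-1}(Q)$. Then $V_j(Q;x)\le V_{j-1}(Q;x)$, so by (1),
$$\int\big[V_{j-1}(Q^{x,y})-V_{j-2}(Q^{x,y})\big]p_{Q,x}(y)\,dy\le0 .$$
The bracket is nonnegative. It is continuous in $y$ by dominated convergence and Lemma 2, so it vanishes identically. By the induction hypothesis, both of its terms equal $V_0(Q^{x,y})$. Consequently
$$V_j(Q)=V_1(Q;x),\qquad V_1(Q^{x,y})=V_0(Q^{x,y})\quad\text{for all }y.\tag{5}$$

It remains to show that one measurement of $x$ has zero gain. Let $S_v$ be the closed set of $y$ for which $v$ is optimal under $Q^{x,y}$. Suppose $y_0\in S_v\cap S_w$, and define a finite signed measure on $\mathbb R$ by
$$\nu(E)=\int_{\{\vartheta_x\in E\}}[r(\vartheta;v)-r(\vartheta;w)]\,Q(d\vartheta).$$
By (5) and (2), both $v$ and $w$ remain optimal after a second measurement of $x$, whatever its outcome $y$. Thus
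$$\int\varphi_x(y-s)\,\varphi_x(y_0-s)\,\nu(ds)=0\quad\text{for all }y.$$
Convolution with $\varphi_x$ is injective on finite signed measures, because its Fourier transform has no zeros. Since also $\varphi_x(y_0-s)>0$, we obtain $\nu=0$. The decisions $v$ and $w$ then have equal expected rewards under every $Q^{x,y}$, so $S_v=S_w$.

The finitely many closed sets $S_v$ therefore cover $\mathbb R$ and are pairwise equal or disjoint. By connectedness one of them is $\mathbb R$. Hence $V_1(Q;x)=V_0(Q)$. ∎

**Proof of Lemma 4.** By Lemma 1, measurements outside $U_\infty$ leave $Q_\infty$ unchanged.

Under the batch rule, some batch is chosen infinitely often. It uses no type in $U_\infty$, so its gain under $Q_\infty$ is zero. By Lemma 2, it maximizes the gain under $Q_\infty$ among batches of length $b$.

Under the rolling-horizon rule, some type $a$ is chosen infinitely often. By Lemma 2 and (1),
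$$V_b(Q_\infty)=V_b(Q_\infty;a)=V_{b-1}(Q_\infty).$$
Lemma 3 now gives $V_b(Q_\infty)=V_0(Q_\infty)$. In both cases, shorter batches also have zero gain. ∎

**Proof of Lemma 5.** Let $z=\sum_w\alpha_w(w-v)$, with $\alpha_w\ge0$, attain $\kappa(v,U)$, and put $C=\operatorname{supp}(z)\cap U$. Measure each type in $C$ once, and write $Q^y$ for the posterior. If the gain is zero, (2) gives
$$\int z^\top\vartheta\,Q^y(d\vartheta)\le\sum_w\alpha_w(c_v-c_w)\quad\text{for all }y\in\mathbb R^C.\tag{6}$$

Under $Q$, the variable $z^\top\vartheta$ differs by a constant from $\zeta=z_C^\top\vartheta_C$, which is unbounded above. The function $\Lambda(s)=\log\int e^{s\zeta}\,dQ^0$ is finite, because $Q^0$ contains a Gaussian factor in $\vartheta_C$. It is convex, and $\Lambda(s)/s\to\infty$ as $s\to\infty$. For the outcome $y_x=sz_x/\lambda_x$, we have $Q^y\propto e^{s\zeta}Q^0$. The posterior mean of $\zeta$ is then $\Lambda'(s)$, which tends to infinity. This contradicts (6). ∎

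**Proof of Lemma 6.** Let $N=\{\xi:h(\xi)=0\}$. This is a polyhedral cone, and by Farkas' lemma its polar is $\{z_U:z\in\mathcal T_v\}$.

Fix $C\subseteq U$ with $|C|\le b$. The projection of $N$ onto $\mathbb R^C$ is all of $\mathbb R^C$. Otherwise the polar would contain a nonzero vector supported in $C$, contrary to $\kappa(v,U)>b$. Hence every fiber $\{\xi:\xi_C=s\}$ meets $N$. Let $P\xi$ be the point of $N$ nearest to $\xi$ in the same fiber, and put $u(\xi)=\xi-P\xi$.

Hoffman's theorem [13] states that the distance to the solution set of a feasible system of linear inequalities is at most a constant times the largest violation. The constant depends only on the matrix of the system. As there are finitely many sets $C$, there is an $H$ such that
$$|u(\xi)|\le Hh(\xi)\quad\text{for all }\xi\text{ and all such }C.$$

Now work within one fiber, taking derivatives along it. Since $\omega$ is convex and $h(P\xi)=0$, almost everywhere
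$$u^\top\nabla\omega\ge\omega(\xi)-\omega(P\xi)\ge Lh-|u|\ge(L-H)h .$$
Put $\Psi=\omega^3+\ell$. Using $1+|\xi|\le\omega$, we obtain
$$u^\top\nabla\Psi\ge3\omega^2(L-H)h-G\omega Hh\ge\omega(L-H-GH)h\ge d\,h .$$

On the fiber, $P$ is the projection onto a closed convex set, so $u$ is 1-Lipschitz and $\operatorname{div}u\le d$ almost everywhere. The conditional density is proportional to $e^{-\Psi}$, which is locally Lipschitz and at most $e^{-|\xi|^3}$. Integration by parts therefore gives
$$d\,\mathbb E[h\mid\xi_C]\le\mathbb E[u^\top\nabla\Psi\mid\xi_C]=\mathbb E[\operatorname{div}u\mid\xi_C]\le d .\qquad∎$$

**Proof of Theorem 1.** For (a), suppose $U_\infty\ne\emptyset$ and let $v$ be optimal under $Q_\infty$. Lemmas 1, 4, and 5 give $\kappa(v,U_\infty)>b$ almost surely.

For (b), choose an extreme point $v$ with $\kappa(v,U)>b$. Put $A=\mathcal X\setminus U$, $z^w=w-v$, and $Z=\max_w|z^w|$. Below, $w$ ranges over $\mathcal I\setminus\{v\}$. Fix $\gamma\in(0,\tfrac12)$ so small that
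$$\frac{(1+3\gamma)^2}{b-\frac14}<\frac{(1-2\gamma)^2}{b-\frac12}.\tag{7}$$
Let $p^*$ be the density under which $\eta=\theta_A-\mu_A$ and $\xi=\theta_U-\mu_U$ are independent, with
$$\eta\sim N(0,\sigma^2I),\qquad \xi\sim q_L .$$
We choose $L$, then $\mu\in\mathbb R^d$, and finally $\sigma\in(0,1]$. None of these choices depends on $p$ or on the policy.

Regard the policy as a fixed rule from histories to measurements. Let $\mathbb P$ and $\mathbb P^*$ be the laws it generates when $\theta$ has density $p$ and $p^*$, respectively. Then $\mathbb P\le K\mathbb P^*$.

*Step 1: the initial stage and the choice of $L$.* The function $\omega-1$ in (3) is positively homogeneous of degree one. Under $q_L$, its value therefore has density proportional to $s^{|U|-1}e^{-(1+s)^3}$ on $(0,\infty)$, whatever $L$ is. Since $|\xi|\le\omega-1$, the laws of $\theta-\mu$ are tight uniformly in $L$, $\mu$, and $\sigma$. So there is a $\rho$, independent of these parameters, such that
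$$\Omega_1=\{|Y_t-\mu_{X_t}|\le\rho\text{ for all }t\le n_0\}\quad\text{satisfies}\quad\mathbb P^*(\Omega_1^c)\le\frac{\epsilon}{2K}.$$

After the initial stage, the posterior density of $\xi$ under $p^*$ is proportional to $q_Le^{-\ell}$, where
$$\ell(\xi)=\frac12\sum_{t\le n_0:\,X_t\in U}\lambda_{X_t}(Y_t-\mu_{X_t}-\xi_{X_t})^2 .$$
On $\Omega_1$ this function satisfies the hypothesis of Lemma 6 with $G=n_0\bar\lambda(1+\rho)$. Set $L=H+GH+d$. Since $0\le\ell\le n_0\bar\lambda(\rho+|\xi|)^2$, the mean of $|\xi|$ under this posterior is bounded on $\Omega_1$ by a constant $M$ independent of $\mu$ and $\sigma$.

*Step 2: posterior rewards and the choice of $\mu$.* Since $v$ is extreme, we can choose $\mu$ so that the gaps $\delta_w=r(\mu;v)-r(\mu;w)$ satisfy
$$\gamma\delta_w\ge K^2(1+Z+ZM)\quad\text{for all }w.$$

Consider any finite history whose initial stage lies in $\Omega_1$. Let $C$ be the set of types in $U$ measured after that stage. Let $Q$ and $Q^*$ be the posteriors from $p$ and $p^*$, so that
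$$K^{-2}Q^*\le Q\le K^2Q^*.\tag{8}$$
Under $Q^*$, the $\eta_a$ are independent normals, independent of $\xi$, with means $\hat\eta_a$ and variances $\sigma_a^2\le\sigma^2$. Define
$$\Delta_w=\frac{(z^w_A)^\top\hat\eta}{\delta_w},\qquad D_w=\int[r(\cdot\,;w)-r(\cdot\,;v)]\,dQ .$$
Then
$$D_w=\delta_w(\Delta_w-1)+\int(z_A^w)^\top(\eta-\hat\eta)\,dQ+\int(z_U^w)^\top\xi\,dQ .$$

By (8), the first integral is at most $K^2Z$ in absolute value. Measurements after the initial stage reweight the law of $\xi$ under $Q^*$ only by a function of $\xi_C$. If $|C|\le b$, Lemma 6 thus gives $\int h\,dQ^*\le1$, and the second integral is at most $K^2$. If $C=\emptyset$, it is at least $-K^2ZM$. Hence
$$D_w\le\delta_w(\Delta_w-1+\gamma)\quad\text{if }|C|\le b,\tag{9}$$
$$D_w\ge\delta_w(\Delta_w-1-\gamma)\quad\text{if }C=\emptyset.\tag{10}$$

Call the history *trapped* if $C=\emptyset$ and $|\Delta_w|\le\gamma$ for all $w$. By (9), $v$ is then the unique optimal decision.

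*Step 3: comparison of plans.* Fix a trapped history, and use primes for quantities after a plan of length $b$. The gain of the plan is $\mathbb E\max_w(D_w')^+$. By (8), this is within a factor $K^2$ of the expectation $\mathbb E^*$ of the same variable when the plan's data are generated from $Q^*$. Let
$$\tau^2=\max_{w,\ a\in A}\frac{\lambda_a(z_a^w)^2\sigma_a^4}{\delta_w^2}.$$
This is positive, because $A$ is nonempty and no coordinate is constant on $\mathcal I$. Also $\tau\to0$ as $\sigma\to0$, uniformly over histories.

Under $Q^*$, making $j$ measurements of $a\in A$ changes $\hat\eta_a$ by a centered normal variable with variance
$$\frac{j\lambda_a\sigma_a^4}{1+j\lambda_a\sigma_a^2}.\tag{11}$$
Posterior variances decrease along a plan. Each measurement in $A$ therefore adds to $\Delta_w$ a conditionally centered normal increment with variance at most $\tau^2$. A measurement in $U$ leaves $\Delta_w$ unchanged.

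Suppose the plan is certain to make at least one measurement in $U$. It makes at most $b-1$ in $A$, so the exponential supermartingale gives, even for an adaptive plan,
$$\mathbb E^*e^{s(\Delta'_w-\Delta_w)}\le e^{s^2(b-1)\tau^2/2}\le e^{s^2(b-\frac12)\tau^2/2}.$$
By (9), $D'_w\le\delta_w(\Delta_w'-\Delta_w-1+2\gamma)$. Take $s=(1-2\gamma)/((b-\frac12)\tau^2)$. For small $\tau$ we have $s\ge1$, and hence $x^+\le e^{sx}$ for all real $x$. The gain is then at most
$$K^2\Big(\sum_w\delta_w\Big)\exp\left(-\frac{(1-2\gamma)^2}{2(b-\frac12)\tau^2}\right).\tag{12}$$

Now let $(w,a)$ attain $\tau$, and consider the batch that measures $a$ exactly $b$ times. By (11), for small $\sigma$ the variance of $\Delta_w'-\Delta_w$ is at least $(b-\frac14)\tau^2$. By (10), $D_w'\ge\gamma\delta_w$ whenever $\Delta_w'-\Delta_w\ge1+3\gamma$. The gain of this batch is therefore at least
$$K^{-2}\gamma\Big(\min_w\delta_w\Big)\,\bar\Phi\left(\frac{1+3\gamma}{\tau\sqrt{b-\frac14}}\right),\tag{13}$$
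where $\bar\Phi$ is the standard normal upper tail.

Since $\log\bar\Phi(x)\sim-x^2/2$, inequality (7) makes (13) strictly larger than (12) for all sufficiently small $\tau>0$. So for small $\sigma$, at every trapped history, no best batch contains a type in $U$, and no best adaptive plan begins with one.

*Step 4: remaining trapped.* Under $\mathbb P^*$, each $\Delta_w$ is a martingale in $t$ with second moment at most $Z^2\sigma^2/\delta_w^2$. Let $\Omega_2$ be the event that $|\Delta_w|\le\gamma$ for all $w$ at all times. Doob's inequality gives
$$\mathbb P^*(\Omega_2^c)\le\sum_w\frac{Z^2\sigma^2}{\gamma^2\delta_w^2}.\tag{14}$$
Choose $\sigma$ small enough for Step 3 and so that (14) is at most $\epsilon/(2K)$. Then $\mathbb P(\Omega_1\cap\Omega_2)\ge1-\epsilon$. On this event, induction using Step 3 shows that the history is trapped at every time $t\ge n_0$. In particular, $X_t\notin U$ for all $t>n_0$.

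If some $a\in A$ were measured only finitely often on this event, $\tau$ would stay bounded away from zero. By (13), so would the largest batch gain. By Lemmas 1, 2, and 4, this has probability zero. Thus $U_\infty=U$ almost surely on $\Omega_1\cap\Omega_2$.

Finally, let $n_0=0$ and $p=p^*$. The initial risk is $\mathbb E^*R(\theta;v)$. As $\sigma\to0$, it converges to a positive limit, since $q_L$ has full support. On $\Omega_2$ the decision is always $v$, so the risk at every time is at least $\mathbb E^*[R(\theta;v)\mathbf 1_{\Omega_2}]$. The second moment of $R(\theta;v)$ is bounded for $\sigma\le1$. By (14) and the Cauchy–Schwarz inequality, the ratio of this lower bound to the initial risk tends to 1 as $\sigma\to0$, uniformly over policies. Decreasing $\sigma$ further completes the proof. ∎

## References

[1] J. Bect, F. Bachoc, and D. Ginsbourger, *A supermartingale approach to Gaussian process based sequential design of experiments*, Bernoulli, 25 (2019), pp. 2883–2919.

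[2] T. Börgers, A. Hernando-Veciana, and D. Krähmer, *When are signals complements or substitutes?*, J. Econom. Theory, 148 (2013), pp. 165–195.

[3] S. Chen, T. Lin, I. King, M.R. Lyu, and W. Chen, *Combinatorial pure exploration of multi-armed bandits*, in Advances in Neural Information Processing Systems 27, 2014.

[4] C. Di, D. Proietti, I.E. Telatar, T.J. Richardson, and R.L. Urbanke, *Finite-length analysis of low-density parity-check codes on the binary erasure channel*, IEEE Trans. Inform. Theory, 48 (2002), pp. 1570–1579.

[5] P.I. Frazier and W.B. Powell, *Paradoxes in learning and the marginal value of information*, Decision Anal., 7 (2010), pp. 378–403.

[6] P.I. Frazier and W.B. Powell, *Consistency of sequential Bayesian sampling policies*, SIAM J. Control Optim., 49 (2011), pp. 712–731.

[7] P.I. Frazier, W.B. Powell, and S. Dayanik, *A knowledge-gradient policy for sequential information collection*, SIAM J. Control Optim., 47 (2008), pp. 2410–2439.

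[8] P.I. Frazier, W.B. Powell, and S. Dayanik, *The knowledge-gradient policy for correlated normal beliefs*, INFORMS J. Comput., 21 (2009), pp. 599–613.

[9] M. Goldberger and N. Rudi, *Selecting the best few with human evaluators: Adaptively combining ratings and pairwise comparisons*, preprint, arXiv:2610.26380, 2026.

[10] S.S. Gupta and K.J. Miescke, *Bayesian look ahead one-stage sampling allocations for selection of the best population*, J. Statist. Plann. Inference, 54 (1996), pp. 229–244.

[11] N. Hay, S. Russell, D. Tolpin, and S.E. Shimony, *Selecting computations: Theory and applications*, in Proceedings of the 28th Conference on Uncertainty in Artificial Intelligence, 2012.

[12] X. He and W.B. Powell, *Optimal learning for stochastic optimization with nonlinear parametric belief models*, preprint, arXiv:1611.07161, 2016.

[13] A.J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

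[14] S. Krogdahl, *The dependence graph for bases in matroids*, Discrete Math., 19 (1977), pp. 47–59.

[15] A. Liang and X. Mu, *Complementary information and learning traps*, Quart. J. Econom., 135 (2020), pp. 389–448.

[16] I.O. Ryzhov and W.B. Powell, *Information collection on a graph*, Oper. Res., 59 (2011), pp. 188–201.

[17] I.O. Ryzhov and W.B. Powell, *Information collection for linear programs with uncertain objective coefficients*, SIAM J. Optim., 22 (2012), pp. 1344–1368.

[18] Y. Wang, C. Wang, and W.B. Powell, *Optimal learning for sequential decision making for expensive cost functions with stochastic binary feedbacks*, preprint, arXiv:1709.05216, 2017.
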